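\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{BigSurvSGD Revisited: A Short Proof of Consistency\\ and of the Optimal Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large studies with a time-to-event outcome can be analyzed by running stochastic gradient descent on the Cox partial likelihood of small groups of patients. Tarkhan and Simon supported this method with a two-part result: the expected loss of a group is minimized at the true parameter, and in the linear model the algorithm has mean squared error $O(n^{-1})$. Their proof of the rate treats groups of two and quotes a general convergence theory whose proof is long. We give a short, self-contained proof for every group size. Consistency follows from one integral and Gibbs' inequality. The rate of the iterates follows from one scalar recursion. The rate of their average follows from one telescoping sum, taken about a point slightly away from the true parameter so that the linearization error is absorbed. The argument covers the algorithm both with and without projection.
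\end{abstract}

\section{Introduction}

Medical studies often ask how the time until an event, such as relapse or death, depends on the features of a patient. The usual answer comes from the proportional hazards model of \citet{Cox1972}. Its partial likelihood compares each patient who has an event with everyone still at risk, which is awkward when the data are too large to hold in memory.

The BigSurvSGD method of \citet{TS2020} makes these comparisons only within strata of $s$ patients, and takes one step of stochastic gradient descent (SGD) per stratum. Its justification has two parts. The first is that stratifying does not move the target parameter. The second is that, in the linear model, SGD reaches the target with mean squared error (MSE) of the parametric order $n^{-1}$, where $n$ is the number of patients.

Most of the work is in the second part, for two reasons. The objective has a bounded gradient, so it is not strongly convex on the whole space. Also, the standard MSE analysis of averaged SGD linearizes the gradient and then needs a separate, sharp fourth-moment estimate for the remainder. In this paper we remove the first obstacle by using $\cosh\|\theta\|-1$ in place of $\|\theta\|^2$ in the usual recursion for the error $\theta$. We remove the second by an inequality in which the remainder no longer appears. No counting processes or theorems on stochastic approximation are used.

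Section~\ref{sec:related} discusses earlier proofs. Section~\ref{sec:method} gives the model, the algorithm and the theorem. Section~\ref{sec:inf} records a consequence for inference, and Section~\ref{sec:concl} concludes. The full proof is in Appendices~\ref{app:cons} and~\ref{app:rate}.

\section{Related work}
\label{sec:related}

\citet[Appendices B and C]{TS2020} show by counting processes that the score is centered, and pass to a global minimum by convexity when the predictor is affine; see also \citet{TS2024}. For $s=2$ they prove strong convexity on a bounded domain by contradiction, and then take the rates from \citet{BM2011}. \citet{Zeng2024} treat every $s\ge2$ and identify the minimizer among bounded nonlinear predictors. They point out that strong convexity is only local, add a projection step, and again follow \citet{BM2011}.

Averaging goes back to \citet{Ruppert1988} and \citet{PJ1992}, from whom we keep the use of summation by parts. The MSE bounds of \citet{BM2011} and \citet{GP2017} both rely on the estimate $\E\|\theta_k\|^4=O(\gamma_k^2)$, where $\gamma_k$ is the learning rate. \citet{GP2017} dispense with strong convexity for $\gamma_k\propto k^{-r}$, $1/2<r<1$, through a family of exponential Lyapunov functions and a spectral analysis; see also \citet{GB2016}. Our $\cosh$ function is a simple instance of that exponential idea, which is classical in drift analysis \citep{Hajek1982}. The recursion it produces is of the type studied by \citet{Chung1954}.

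The closest antecedent of our averaging step is \citet{Bach2014}. For a constant learning rate tuned to the horizon, he bounds the linearization error by the excess loss, and then bounds higher moments of the excess loss. We use a comparison of the same kind, but place it inside the regret inequality of \citet{Zinkevich2003}, where it leaves nothing further to estimate. Shifting the comparison point to absorb an unwanted term has been used for other purposes \citep[e.g.,][]{Wu2024}; we have not seen it used for this one. Several of these papers give explicit or sharp constants, whereas we seek only the rates. This paper contributes the following:
\begin{itemize}
\item A direct proof that the true parameter is a global minimizer, for any predictor and any stratum size.
\item A proof of the rates from first principles, without the sharp fourth-moment estimate, tail bounds or products of matrices.
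\item One argument for every $s\ge2$, with or without projection, that includes the learning rate $C/\sqrt m$ used by \citet{TS2020}.
\end{itemize}

\section{Methodology}
\label{sec:method}

\subsection{The Cox model on a stratum}

A patient has covariates $x\in\R^p$, an event time $T$ and a censoring time $T^c\le\infty$, which includes the end of the study. The two times are independent given $x$. We observe $x$, $y=\min(T,T^c)$ and $\delta=1(T<T^c)$. The Cox model says that, given $x$, the time $T$ has density $h_0(t)e^{f_{\beta^*}(x)}P(T\ge t\mid x)$. Multiplying by $P(T^c>t\mid x)$, which equals $P(T^c\ge t\mid x)$ for almost every $t$, gives
\begin{equation}
P(\delta=1,\ y\in dt\mid x)=h_0(t)\,e^{f_{\beta^*}(x)}\,P(y\ge t\mid x)\,dt .
\label{eq:model}
\end{equation}

A stratum consists of $s$ independent patients $(x_i,y_i,\delta_i)$, with risk sets $\cR_i=\{j:y_j\ge y_i\}$. For $i\in R\subseteq\{1,\dots,s\}$, put
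\[
w_i^R(\beta)=\frac{e^{f_\beta(x_i)}}{\sum_{j\in R}e^{f_\beta(x_j)}} .
\]
The negative log-partial likelihood of the stratum and the population objective are
\[
\ell(\beta)=-\sum_{i=1}^s\delta_i\log w_i^{\cR_i}(\beta)\ \ge 0,
\qquad L(\beta)=\E\,\ell(\beta).
\]

\subsection{Estimation using SGD}

Let $\ell_1,\ell_2,\dots$ be the losses of independent strata. Let $B$ be a closed convex domain of optimization, with Euclidean projection $\Pi_B$. From a fixed $\hat\beta(0)\in B$, define
\[
\hat\beta(m)=\Pi_B\Big(\hat\beta(m-1)-\gamma_m\nabla\ell_m\big(\hat\beta(m-1)\big)\Big),
\qquad
\tilde\beta(m)=\frac1m\sum_{k=1}^m\hat\beta(k),
\]
where $\gamma_m=Cm^{-r}$, $C>0$ and $1/2\le r\le1$. Taking $B=\R^p$ gives the recursion exactly as \citet{TS2020} write it. Taking $B$ bounded enforces the bounded domain assumed in their proof.

\subsection{Consistency and convergence rate}

\begin{theorem}
\label{thm}
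Let $s\ge2$ and assume the Cox model.
\begin{enumerate}
\item[(a)] For any family $f_\beta$, the true parameter $\beta^*$ is a global minimizer of $L$. If $f_\beta(x)$ is differentiable in $\beta$, then $\E[\nabla\ell(\beta^*)\mid x_1,\dots,x_s]=0$.
\end{enumerate}
Suppose further that $f_\beta(x)=\beta^\top x$, that $x$ is bounded, that $P(\delta=1)>0$, and that the law of $x$ given $\delta=1$ is not concentrated on an affine hyperplane.
\begin{enumerate}
\item[(b)] $\nabla^2L$ is continuous and positive definite on $\R^p$. Hence $L$ is strongly convex on every bounded convex set, and $\beta^*$ is its only minimizer.
\item[(c)] Let $\beta^*\in B$, and let $\mu>0$ be the least eigenvalue of $\nabla^2L$ over $\{\beta\in B:\|\beta-\beta^*\|\le2\}$. If $r=1$, assume $2\mu C>1$. Then
\[
\E\|\hat\beta(m)-\beta^*\|^2=O(m^{-r}).
\]
\item[(d)] If, in addition, $\beta^*$ is an interior point of $B$, then
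\[
\E\|\tilde\beta(m)-\beta^*\|^2=O(m^{-1}).
\]
\end{enumerate}
\end{theorem}

Since $m$ steps use $n=sm$ patients, the MSE is $O(n^{-1})$ for the single iterate when $r=1$, and for the average when $1/2\le r<1$, whatever $C$ is. These are the rates of \citet{TS2020}. They assume that $x$ has a Lebesgue density, which implies our hyperplane condition. They do not display a lower bound on $C$ for $r=1$, but one is necessary; see the remark after Claim~\ref{cl:last}.

\section{Inference}
\label{sec:inf}

The confidence intervals of \citet{TS2020} are applications of \citet{HP1994} and \citet{Fang2018}. They are separate from Theorem~\ref{thm}, and we do not revisit them. For the single-pass average, however, our proof also yields the limit law of \citet{PJ1992}.

\begin{corollary}
\label{cor}
In the setting of Theorem~\ref{thm}(d), let $1/2<r<1$, $H=\nabla^2L(\beta^*)$ and $\Sigma=\operatorname{Cov}(\nabla\ell(\beta^*))$. Then $\sqrt m\,(\tilde\beta(m)-\beta^*)$ converges in distribution to $N(0,H^{-1}\Sigma H^{-1})$.
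\end{corollary}

\section{Conclusion}
\label{sec:concl}

The expected loss of a stratum is a mixture of cross-entropies, which explains why its minimizer does not depend on $s$. The rates need only three properties of the gradient: it is bounded, it points away from $\beta^*$ on average, and its departure from linearity is at most a multiple of its component along the error. As in the original theorem, each step uses fresh patients. Repeated epochs and adaptive learning rates are not covered.

\section*{Appendix}
\appendix
\numberwithin{equation}{section}

\section{Proof of consistency}
\label{app:cons}

Write $X=(x_1,\dots,x_s)$. The following claim is the conditioning argument of \citet{Cox1972}, integrated over time.

\begin{claim}
\label{cl:cox}
For each nonempty $R\subseteq\{1,\dots,s\}$ there is a number $a_R=a_R(X)\ge0$ such that $P(\delta_i=1,\ \cR_i=R\mid X)=a_R\,w_i^R(\beta^*)$ for all $i\in R$.
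\end{claim}

\begin{proof}
Let $S_j(t)=P(y_j\ge t\mid x_j)$. By \eqref{eq:model} and the independence of the patients,
\[
P(\delta_i=1,\ \cR_i=R\mid X)
=e^{f_{\beta^*}(x_i)}\int_0^\infty h_0(t)\prod_{j\in R}S_j(t)\prod_{j\notin R}\big(1-S_j(t)\big)\,dt .
\]
The integral is the same for every $i\in R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(a)]
By Claim~\ref{cl:cox},
\begin{equation}
\E[\ell(\beta)\mid X]=-\sum_R a_R\sum_{i\in R}w_i^R(\beta^*)\log w_i^R(\beta).
\label{eq:cross}
\end{equation}
The contribution of each $R$ is smallest at $\beta=\beta^*$. This is Gibbs' inequality: since $\log t\le t-1$,
\[
\sum_{i\in R}w_i^R(\beta^*)\log\frac{w_i^R(\beta)}{w_i^R(\beta^*)}
\le\sum_{i\in R}\big(w_i^R(\beta)-w_i^R(\beta^*)\big)=0 .
\]
Taking expectations gives $L(\beta^*)\le L(\beta)$. The minimum is finite, because $\sum_Ra_R\le s$ and each entropy is at most $\log s$. In the differentiable case, the gradient of the finite sum \eqref{eq:cross} is $\E[\nabla\ell(\beta)\mid X]$, and it vanishes at the minimizer $\beta^*$.
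\end{proof}

\section{Proof of the convergence rates}
\label{app:rate}

\subsection{Properties of the objective}

Now $f_\beta(x)=\beta^\top x$. Let $\bar x_i=\sum_{j\in\cR_i}w_j^{\cR_i}x_j$. Then $\nabla w_j^{\cR_i}=w_j^{\cR_i}(x_j-\bar x_i)$, and
\[
\nabla\ell=\sum_i\delta_i(\bar x_i-x_i),
\qquad
\nabla^2\ell=\sum_i\delta_i\sum_{j\in\cR_i}w_j^{\cR_i}(x_j-\bar x_i)(x_j-\bar x_i)^\top\succeq0 .
\]
The first three derivatives of $\ell$ are polynomials in the weights and covariates, so they are bounded uniformly in $\beta$ and the data. We may therefore differentiate $L$ under the expectation, and $\nabla^2L$ is bounded and Lipschitz.

\begin{proof}[Proof of Theorem~\ref{thm}(b)]
Fix $v\ne0$. By the hyperplane condition, the event $\{\delta_1=\delta_2=1,\ v^\top x_1\ne v^\top x_2\}$ has positive probability. On this event one of $\cR_1,\cR_2$ contains both patients, so $v^\top\nabla^2\ell(\beta)v>0$. Hence $v^\top\nabla^2L(\beta)v>0$ for every $\beta$. The remaining assertions follow from compactness and part (a).
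\end{proof}

Write $H=\nabla^2L(\beta^*)$, $\theta=\beta-\beta^*$ and $\psi(\theta)=\|\theta\|\min(\|\theta\|,2)$. There are constants $G,K>0$ such that the following hold for all $\beta\in B$.

\medskip
\textbf{Condition 1:} $\|\nabla\ell(\beta)\|\le G$ and $\E\nabla\ell(\beta)=\nabla L(\beta)$.

\smallskip
\textbf{Condition 2:} $\ip{\nabla L(\beta)}{\theta}\ge\mu\,\psi(\theta)$.

\smallskip
\textbf{Condition 3:} $\|\nabla L(\beta)-H\theta\|\le K\psi(\theta)$.

\begin{proof}[Proof of Conditions 1--3]
Condition 1 was shown above. By part (a), $\nabla L(\beta^*)=0$, so
\[
\nabla L(\beta)=\int_0^1\nabla^2L(\beta^*+t\theta)\,\theta\,dt .
\]
The matrix in the integral is positive definite, and it is at least $\mu I$ while $t\|\theta\|\le2$. This gives Condition 2. Since $\nabla^2L$ is bounded and Lipschitz, the matrix is within $K\min(\|\theta\|,2)$ of $H$. This gives Condition 3.
\end{proof}

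From here on, $\theta_k=\hat\beta(k)-\beta^*$ and $g_k=\nabla\ell_k(\hat\beta(k-1))$. Each $\theta_k$ is a bounded random variable, so all expectations below are finite.

\subsection{Single iterates}

Let $V(\theta)=\cosh\|\theta\|-1$. This function is smooth, being a power series in $\|\theta\|^2$, and
\begin{equation}
V(\theta)\ge\tfrac12\|\theta\|^2+\tfrac1{24}\|\theta\|^4 .
\label{eq:series}
\end{equation}
Theorem~\ref{thm}(c) therefore follows from the next claim.

\begin{claim}
\label{cl:last}
$\E V(\theta_k)=O(\gamma_k)$.
\end{claim}

\begin{proof}
With $t=\|\theta\|$ we have $\nabla V(\theta)=\theta\sinh(t)/t$. Since $\min(t,2)\ge2\tanh(t/2)$, Condition 2 gives
\begin{equation}
\ip{\nabla V(\theta)}{\nabla L(\beta)}\ge2\mu\tanh(t/2)\sinh t=2\mu V(\theta).
\label{eq:drift}
\end{equation}
The eigenvalues of $\nabla^2V(\theta)$ are $\cosh t$ and $\sinh(t)/t\le\cosh t$. Along a step of length at most $CG$, the value of $\cosh t=1+V$ grows by a factor of at most $e^{CG}$. Projection does not increase the distance to $\beta^*$. So Taylor's formula gives, with $A=G^2e^{CG}/2$,
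\[
V(\theta_k)\le V(\theta_{k-1}-\gamma_kg_k)
\le V(\theta_{k-1})-\gamma_k\ip{\nabla V(\theta_{k-1})}{g_k}+A\gamma_k^2\big(1+V(\theta_{k-1})\big).
\]
Take expectations, using Condition 1 and \eqref{eq:drift}, and put $z_k=\E V(\theta_k)/\gamma_k$. For $k\ge2$,
\[
z_k\le\frac{\gamma_{k-1}}{\gamma_k}\big(1-2\mu\gamma_k+A\gamma_k^2\big)z_{k-1}+A\gamma_k .
\]
The coefficient of $z_{k-1}$ is $1-2\mu\gamma_k+r/k+O(\gamma_k^2)$. The ratio $r/(k\gamma_k)$ tends to $0$ if $r<1$, and equals $1/C<2\mu$ if $r=1$. Hence, for some $\varepsilon>0$ and all large $k$,
\[
z_k\le(1-\varepsilon\gamma_k)z_{k-1}+A\gamma_k\le\max(z_{k-1},A/\varepsilon).
\]
Thus $z_k$ is bounded.
\end{proof}

\noindent\textit{Remark.} The restriction on $C$ for $r=1$ cannot be dropped. Let $B=\R^p$ and $\nabla^2L\preceq DI$. Expanding the square gives $\E\|\theta_k\|^2\ge(1-2DC/k)\,\E\|\theta_{k-1}\|^2$. If $2DC<1$ and $\theta_0\ne0$, then $\E\|\theta_m\|^2$ is at least a positive multiple of $m^{-2DC}$, which is not $O(m^{-1})$.

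\subsection{Averaged iterates}

Write $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$ and $\Gamma_m=\sum_{k\le m}\gamma_k$. By Condition 1, the vectors $\xi_k=\nabla L(\hat\beta(k-1))-g_k$ are martingale differences of norm at most $2G$.

\begin{claim}
\label{cl:avg}
$\big\|\sum_{k=1}^m(H\theta_{k-1}-\xi_k)\big\|_{L^2}=O(m^{r/2}+\Gamma_m)$.
\end{claim}

\begin{proof}
Fix $0<\rho\le\mu/K$ so small that $B$ contains the closed ball of radius $\rho$ about $\beta^*$. Let $u$ be any vector of norm $\rho$. Conditions 3 and 2 give, for all $\beta\in B$,
\begin{equation}
\ip{H\theta}{u}\le\ip{\nabla L(\beta)}{u}+\mu\psi(\theta)\le\ip{\nabla L(\beta)}{\theta+u}.
\label{eq:key}
\end{equation}
This disposes of the linearization error. Next, projection does not increase the distance to the point $\beta^*-u\in B$, so $\|\theta_k+u\|\le\|\theta_{k-1}+u-\gamma_kg_k\|$. Squaring, and writing $q_k=\frac12\|\theta_k\|^2+\ip{\theta_k}{u}$, we get
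\[
\ip{g_k}{\theta_{k-1}+u}\le\frac{q_{k-1}-q_k}{\gamma_k}+\frac{G^2\gamma_k}2 .
\]
Combine this with \eqref{eq:key} at $\beta=\hat\beta(k-1)$, where $\nabla L(\beta)=g_k+\xi_k$:
\[
\ip{H\theta_{k-1}-\xi_k}{u}\le\frac{q_{k-1}-q_k}{\gamma_k}+\frac{G^2\gamma_k}2+\ip{\xi_k}{\theta_{k-1}} .
\]
Sum over $k\le m$ by parts. The increments $(k^r-(k-1)^r)/C$ of $1/\gamma_k$ lie between $0$ and $k^{r-1}/C$, and $|q_k|\le Q_k:=\frac12\|\theta_k\|^2+\rho\|\theta_k\|$. The resulting upper bound holds on every sample path and does not involve $u$, so we may maximize the left side over $u$:
\[
\rho\,\Big\|\sum_{k=1}^m(H\theta_{k-1}-\xi_k)\Big\|
\le\frac1C\Big(m^rQ_m+\sum_{k=1}^mk^{r-1}Q_{k-1}\Big)
+\frac{G^2\Gamma_m}2+\sum_{k=1}^m\ip{\xi_k}{\theta_{k-1}} .
\]
By \eqref{eq:series}, $Q_k^2$ is at most a constant times $V(\theta_k)$. Claim~\ref{cl:last} thus gives $\|Q_{k-1}\|_{L^2}=O(k^{-r/2})$, and the first term on the right has $L^2$ norm $O(m^{r/2})$. The last term is a martingale, with second moment at most $4G^2\sum_{k\le m}\E\|\theta_{k-1}\|^2=O(\Gamma_m)$. Its $L^2$ norm is $O(\Gamma_m)$ as well, because $\Gamma_m\ge C$.
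\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(d)]
For $1/2\le r\le1$ the bound in Claim~\ref{cl:avg} is $O(\sqrt m)$. By orthogonality, $\|\sum_{k\le m}\xi_k\|_{L^2}\le2G\sqrt m$. Since $H$ is invertible, $\|\sum_{k\le m}\theta_{k-1}\|_{L^2}=O(\sqrt m)$. This sum differs from $m(\tilde\beta(m)-\beta^*)$ by $\theta_m-\theta_0$, which is bounded in $L^2$. Dividing by $m$ and squaring finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $1/2<r<1$ the bound in Claim~\ref{cl:avg} is $o(\sqrt m)$. The martingale differences $\xi_k+\nabla\ell_k(\beta^*)$ have norm at most a constant times $\|\theta_{k-1}\|$, because $\nabla^2\ell$ is bounded. Their sum therefore has second moment $O(\Gamma_m)=o(m)$. Hence
\[
\sqrt m\,\big(\tilde\beta(m)-\beta^*\big)+H^{-1}\frac1{\sqrt m}\sum_{k=1}^m\nabla\ell_k(\beta^*)\longrightarrow0\quad\text{in }L^2 .
\]
The vectors $\nabla\ell_k(\beta^*)$ are i.i.d., bounded and centered, so the ordinary central limit theorem applies.
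\end{proof}

\end{document}
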